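\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}

\def\d{\mathrm{d}}
\def\EE{\mathrm{E}}
\def\pr{\mathrm{pr}}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of the Tail Dependence Theorem for Spatial Factor Copulas}

\vskip 5mm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large\bf Abstract}
\end{center}

We give a short proof of the theorem of Krupskii, Huser and Genton on the tail dependence of a Gaussian process shifted by an independent common factor. The proof reduces the problem to a single location. Given a high exceedance there, the Gaussian component is asymptotically $N(c,1)$, where $c\in[0,\infty]$ is the exponential decay rate of the tail of the factor. A symmetry identity then gives the three regimes of the theorem as three values of one formula. Factors with lighter than exponential tails, which are the hardest case of the original proof, need just one inequality. We use no truncation, no asymptotic evaluation of integrals and no theory of regular variation. The argument covers every Weibull shape parameter, holds under a weaker assumption, and also yields the H\"usler--Reiss limit of the model.

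\medskip\noindent
{\bf Some key words:} common factor; copula; Gaussian location mixture; tail dependence; Weibull-type tail.

\medskip\noindent
{\bf Short title}: Tail Dependence of Spatial Factor Copulas

\section{Introduction}

A spatial model used for risk assessment has to describe how often extreme values occur at two locations together. Gaussian copulas with correlation below one are tail independent \citep{Sibuya1960}, so they may understate this risk. As a remedy, \citet{KHG2018} introduced the copula of the process
\begin{equation}\label{process}
W(\mathbf{s})=Z(\mathbf{s})+V_0,\qquad \mathbf{s}\in\mathbb{R}^d,
\end{equation}
in which one independent random variable, $V_0$, shifts the whole standard Gaussian process $Z$; see \citet{DGO2026} for a recent review of such mixtures. Their main theoretical result concerns factors whose tail is of Weibull type with shape parameter $\alpha$. Tail dependence is perfect for $\alpha<1$, takes an explicit intermediate value for $\alpha=1$, and is absent for $\alpha>1$.

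The original proof estimates the joint and marginal survival functions separately. It truncates two integrals at a level that grows with the threshold and then distinguishes four cases. For $\alpha>1$, it expands the exponent to second order and compares the resulting Gaussian integrals. In the arXiv text, to which we refer throughout, the choice of truncation level requires $\alpha<2$, although the statement has no such restriction.

Another approach is to regard $\exp\{W(\mathbf{s})\}$ as a random scale mixture. For $\alpha\le1$, the variable $\exp(V_0)$ has a regularly varying tail. Proposition~1 of \citet{EOW2019}, a consequence of the lemma of \citet{Breiman1965}, then expresses the tail dependence coefficient as the expected minimum of two lognormal variables, which remains to be calculated. However, this argument does not apply when $\alpha>1$. The result for log-Weibull tails in Table~2 of the same paper requires both components of the mixture to have the same index, which here means $\alpha=2$. More recently, \citet{NGK2026} treated regularly varying factors and bounded factors. We know of no earlier proof that covers all values of $\alpha$.

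We propose to work with the conditional distribution of $Z(\mathbf{s})$ given that $W(\mathbf{s})$ is large. This univariate distribution determines the tail dependence coefficient, and its limit takes a few lines to find. In particular, the case $\alpha>1$ can be settled without knowing the order of magnitude of either survival function.

Section~\ref{sec_model} states the results, gives examples, and identifies the ingredients taken from earlier work. Section~\ref{sec_disc} comments on the scope of the method. The Appendix contains the complete proofs, which rely on none of the results cited above.

\section{Tail Dependence in the Common Factor Model}\label{sec_model}

\subsection{Model and main result}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, with $\Phi(-\infty)=0$. At two locations, model (\ref{process}) becomes
$$
W_j=Z_j+V_0,\qquad j=1,2,
$$
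where $(Z_1,Z_2)$ is standard bivariate normal with correlation $\rho\in[-1,1)$ and is independent of $V_0$. The variables $W_1$ and $W_2$ share a continuous and strictly increasing distribution function. The upper tail dependence coefficient of their copula is therefore
$$
\lambda_U=\lim_{z\to\infty}\pr(W_2>z\mid W_1>z),
$$
and the lower coefficient, $\lambda_L$, is the upper coefficient of $(-W_1,-W_2)$.

Suppose that $\bar F(v):=\pr(V_0>v)$ is positive for all $v$, and put
$$
r_z(x):=\bar F(z-x)/\bar F(z).
$$
We say that $V_0$ has \emph{rate} $c\in[0,\infty)$ if $r_z(x)\to e^{cx}$ as $z\to\infty$ for every $x\in\mathbb{R}$, and that it has rate $c=\infty$ if $r_z(1)\to\infty$. For finite $c$, this is the usual definition of an exponential tail; see \citet{EG1980}. The second part of the following statement is Proposition~1 of \citet{KHG2018}.

\begin{prop}\label{prop1}\rm
If $V_0$ has rate $c\in[0,\infty]$, then
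\begin{equation}\label{formula}
\lambda_U=2\Phi\left[-c\{(1-\rho)/2\}^{1/2}\right].
\end{equation}
In particular, suppose that
\begin{equation}\label{weibull}
\bar F(v)\sim Kv^{\beta}\exp(-\theta v^{\alpha}),\qquad v\to\infty,
\end{equation}
with $K>0$, $\theta>0$, $\alpha\ge0$ and $\beta\in\mathbb{R}$ (necessarily $\beta<0$ if $\alpha=0$). Then
$$
\lambda_U=\begin{cases}
1, & 0\le\alpha<1,\\
2\Phi\left[-\theta\{(1-\rho)/2\}^{1/2}\right], & \alpha=1,\\
0, & \alpha>1.
\end{cases}
$$
The same conclusions hold for $\lambda_L$ when the assumptions are made on $-V_0$.
\end{prop}

The idea is as follows. Both variables exceed $z$ when the smaller one does, so by symmetry $\pr(W_2>z\mid W_1>z)=2\,\pr(Z_1\le Z_2\mid W_1>z)$. In the limit, the only effect of the conditioning is to move $Z_1$ up by $c$, and hence $Z_2$ by $\rho c$. Formula (\ref{formula}) is twice the probability that $Z_1$ is still the smaller variable after this shift.

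\emph{Example 1:} The skew-Gaussian field has a half-normal factor, with $\bar F(v)=2\Phi(-v)$ for $v>0$. Condition (\ref{weibull}) holds with $\alpha=2$, so $\lambda_U=0$.

\emph{Example 2:} If $V_0$ has a hazard function $h$ with $h(v)\to c\in[0,\infty]$, then $V_0$ has rate $c$, because $\log r_z(x)=\int_{z-x}^z h(v)\,\d v$. Thus a lognormal factor gives $\lambda_U=1$ and a Gompertz factor gives $\lambda_U=0$. Neither satisfies (\ref{weibull}).

The same method works off the diagonal, where it gives the stable tail dependence function of the \citet{HR1989} distribution.

\begin{prop}\label{prop2}\rm
Let $V_0$ have rate $c\in(0,\infty)$, let $C$ be the copula of $(W_1,W_2)$, and put $\lambda=c\{2(1-\rho)\}^{1/2}$. For $x_1,x_2>0$,
\begin{multline*}
\lim_{q\downarrow0}\frac{1-C(1-qx_1,1-qx_2)}{q}\\
=x_1\Phi\left\{\frac{\lambda}{2}+\frac{\log(x_1/x_2)}{\lambda}\right\}
+x_2\Phi\left\{\frac{\lambda}{2}+\frac{\log(x_2/x_1)}{\lambda}\right\}.
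\end{multline*}
\end{prop}

When $V_0$ is the difference of two independent exponential variables, this is Proposition~2 of \citet{KHG2018}; see \citet{KJLG2018} for a multivariate version with an exponential factor. The general case can also be deduced from equation~(6) of \citet{EOW2019}.

\subsection{Comparison with earlier proofs}

Several ingredients are borrowed. The symmetry between the two locations is also the starting point of \citet{KHG2018}. For finite $c$, passing to the limit in $\int r_z(x)\phi(x)\,\d x$ is the standard argument behind Breiman's lemma, and our dominating function is a crude form of Potter's bound \citep[Theorem~1.5.6]{BGT1987}. For $c=\infty$, comparing $\bar F$ at two points a unit apart is a familiar use of rapid variation.

Our contribution is to arrange these ingredients around one conditional distribution, which removes three pieces of work. First, the whole range $\alpha>1$ is handled by inequality (\ref{escape}) below, in place of the truncation, the expansion and the comparison of integrals. Second, for $\alpha\le1$, any exponential bound on $r_z$ is enough. A telescoping product supplies one, so neither Breiman's lemma nor Potter's theorem is needed, and there are no subcases for $\alpha$ or $\beta$. Third, the constant in (\ref{formula}) appears directly as the tail probability of one normal variable, so there is no skew-normal integral or lognormal expectation to calculate.

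\section{Discussion}\label{sec_disc}

We derived the three tail regimes of the common factor model from a single univariate limit. The proof shows why $K$ and $\beta$ have no effect, and why $\theta$ matters only when $\alpha=1$: the factor enters only through $c=\lim_{z\to\infty}\theta\alpha z^{\alpha-1}$. No density or moment assumption on $V_0$ is required, and the degenerate case $\rho=-1$ is included.

When $c=\infty$, the argument does not determine how fast the conditional exceedance probability tends to zero. That finer question is not part of the original theorem, and its answer depends on more than the rate of the factor.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop1}}

\emph{Step 1: One location.} We show that, for every $t\in\mathbb{R}$, as $z\to\infty$,
\begin{equation}\label{shift}
G_z(t):=\pr(Z_1\le t\mid W_1>z)\longrightarrow\Phi(t-c).
\end{equation}

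\emph{Case 1:} $c=\infty$. If $Z_1\le t$ and $W_1>z$, then $V_0>z-t$. If $Z_1>t+1$ and $V_0>z-t-1$, then $W_1>z$. Hence
\begin{equation}\label{escape}
G_z(t)\le\frac{\bar F(z-t)}{\Phi(-t-1)\,\bar F(z-t-1)}=\frac{1}{\Phi(-t-1)\,r_{z-t}(1)}\longrightarrow0.
\end{equation}

\emph{Case 2:} $c<\infty$. The number $B:=\sup_{v\in\mathbb{R}}r_v(1)\ge1$ is finite, because $r_v(1)$ converges as $v\to\infty$ and is at most $1/\bar F(v_0)$ on any half-line $v\le v_0$. With $k=\lceil|x|\rceil$, monotonicity of $\bar F$ gives
$$
r_z(x)\le r_z(k)=\prod_{i=0}^{k-1}r_{z-i}(1)\le B^{|x|+1}.
$$
Since $B^{|x|+1}\phi(x)$ is integrable, conditioning on $Z_1$ and dominated convergence yield
$$
G_z(t)=\frac{\int_{-\infty}^{t}r_z(x)\phi(x)\,\d x}{\int_{-\infty}^{\infty}r_z(x)\phi(x)\,\d x}
\longrightarrow
\frac{\int_{-\infty}^{t}e^{cx}\phi(x)\,\d x}{\int_{-\infty}^{\infty}e^{cx}\phi(x)\,\d x}=\Phi(t-c),
$$
where we used $e^{cx}\phi(x)=e^{c^2/2}\phi(x-c)$.

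\medskip
\emph{Step 2: Two locations.} Let $T:=(Z_2-\rho Z_1)/(1-\rho)$. The pair $(T,Z_1)$ is Gaussian, uncorrelated and independent of $V_0$, so $T$ is independent of $(Z_1,V_0)$. Also,
\begin{equation}\label{diff}
T-Z_1=\frac{W_2-W_1}{1-\rho}\sim N\left(0,\frac{2}{1-\rho}\right).
\end{equation}
The variables $W_1$ and $W_2$ are exchangeable and almost surely distinct, so
$$
\pr(W_1>z,\,W_2>z)=2\,\pr(z<W_1\le W_2)=2\,\pr(W_1>z,\,Z_1\le T).
$$
Divide by $\pr(W_1>z)$ and condition on $T$. By (\ref{shift}) and bounded convergence,
$$
\pr(W_2>z\mid W_1>z)=2\,\EE\{G_z(T)\}\longrightarrow2\,\EE\{\Phi(T-c)\}=2\,\pr(T-Z_1\ge c).
$$
In view of (\ref{diff}), this is (\ref{formula}).

\medskip
\emph{Step 3: The rate under (\ref{weibull}).} The function $\bar F$ is nonincreasing and eventually positive, so it is positive everywhere. For fixed $x$, as $z\to\infty$,
$$
\log r_z(x)=\theta\{z^{\alpha}-(z-x)^{\alpha}\}+o(1)=\theta\alpha z^{\alpha-1}x\{1+o(1)\}+o(1).
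$$
Thus $V_0$ has rate $0$, $\theta$ or $\infty$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$, and (\ref{formula}) gives the three stated values.

For $\lambda_L$, apply the result to $-W_j=(-Z_j)+(-V_0)$, noting that $(-Z_1,-Z_2)$ has the same distribution as $(Z_1,Z_2)$. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop2}}

Write $\bar H(z):=\pr(W_1>z)$ and define $z_j$ by $\bar H(z_j)=qx_j$, so that $z_j\to\infty$ as $q\downarrow0$. Case~2 above shows that $\bar H(z)/\bar F(z)=\int r_z(x)\phi(x)\,\d x\to e^{c^2/2}$. Hence, for each fixed $a$,
$$
\frac{\bar H(z_1+a)}{\bar H(z_2)}=\frac{x_1}{x_2}\cdot\frac{\bar H(z_1+a)}{\bar H(z_1)}\longrightarrow\frac{x_1}{x_2}\,e^{-ca}.
$$
This limit is above one for $a<a_0:=\log(x_1/x_2)/c$ and below one for $a>a_0$. Since $\bar H$ is decreasing, $z_2-z_1\to a_0$. Put $\delta:=(z_2-z_1)/(1-\rho)$ and $\delta_0:=a_0/(1-\rho)$.

The quantity $1-C(1-qx_1,1-qx_2)$ is the probability that the larger of $W_1-z_1$ and $W_2-z_2$ is positive. Ties have probability zero, and by (\ref{diff}) the first is the larger exactly when $Z_1>T-\delta$. After division by $q$, the contribution of this event is
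$$
\pr(W_1>z_1,\,Z_1>T-\delta)/q=x_1\,\EE\{1-G_{z_1}(T-\delta)\}.
$$
The convergence in (\ref{shift}) is uniform in $t$, because the limit is a continuous distribution function. The contribution therefore tends to
$$
x_1\,\EE\{1-\Phi(T-\delta_0-c)\}=x_1\,\pr(T-Z_1<c+\delta_0)
=x_1\Phi\left\{\frac{\lambda}{2}+\frac{\log(x_1/x_2)}{\lambda}\right\}.
$$
Exchanging the two locations gives the other term. \hfill$\Box$

\end{document}
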